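# A Sharp Gradient Bound for the Regularized Smoothing of Fully Parameterized Convex Problems, with a Variant Whose Gradient Limits Are Lagrangian Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Borges, Sagastizábal and Solodov smooth the value function of a parametric convex program by evaluating the objective at a Tikhonov-regularized log-barrier solution. They prove that the smoothed gradients are locally bounded, assuming $C^2$ data, qualified constraints, locally bounded minimal-norm solutions and a positive Tikhonov weight. Under the same assumptions, we bound the limiting gradients explicitly in terms of five numbers attached to the problem. With at least two inequality constraints, the bound is attained for all values of these numbers. For bounded solution sets and under a nondegeneracy condition, we also cover a zero Tikhonov weight. We then exponentiate the penalty. As the exponent grows, all gradient limits of the resulting upper smoothing are gradients of the Lagrangian at primal-dual solutions. This gives gradient consistency if the data are jointly convex, or if the primal or the dual solution is unique.

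**keywords** Smoothing Techniques, Central Path, Tikhonov Regularization, Gradient Consistency, Two-Stage Stochastic Programming.

**AMS** 90C31 90C25 90C15 90C51.

## 1 Introduction and motivation

This work determines how steep the interior penalty smoothing of an optimal value function can be, and shows how to remove its excess slope.

Our motivation is the two-stage stochastic program

$$\min_{x\in X}\ c(x)+\sum_s\pi_s v_s(x),\tag{1}$$

where the finitely many scenarios $s$ have probabilities $\pi_s$, and each $v_s$ is the value function of a convex problem parameterized by $x$. Borges, Sagastizábal and Solodov [BSS21] replace such a function $v$ by $v^\varepsilon(x)=f(x,y^\varepsilon(x))$. Here $f$ is the second-stage cost, and $y^\varepsilon(x)$ solves a log-barrier problem with parameter $\varepsilon$ and Tikhonov weight $\mu$. Thus $v^\varepsilon$ is the true cost of a smooth feasible decision rule.

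Their main result [BSS21, Theorem 2] states that $\nabla v^\varepsilon(x)$ stays bounded as $x\to\bar x$ and $\varepsilon\searrow0$, provided $\mu>0$ and the minimal-norm solutions are locally bounded. It gives neither the size nor the location of the limits. Both matter, because these limits determine where stationary points of the smoothed version of (1) can accumulate.

We answer both questions under the hypotheses of that theorem. Define the continuous nondecreasing function

$$\Gamma(\tau):=1\quad(0\le\tau\le2),\qquad\Gamma(\tau):=\frac{\tau+2}{\sqrt{8\tau}}\quad(\tau\ge2).\tag{2}$$

Theorem 1 shows that

$$\limsup_{x\to\bar x,\ \varepsilon\searrow0}\|\nabla v^\varepsilon(x)\|\le\max_{0\le\tau\le\vartheta}\left\{\Gamma(\tau)\,\ell+\frac\sigma2\Big(r+\sqrt{(\vartheta-\tau)/\mu}\Big)\right\},\qquad\vartheta=m+\mu r^2 .$$

Here $m$ counts the inequality constraints and $r$ is the limiting size of $y^\varepsilon(x)$. The number $\ell$ bounds the Lagrangian gradients at solutions, and $\sigma$ bounds a mixed second derivative along flat directions. For $m\ge2$, equality occurs for every choice of $(m,\mu,r,\ell,\sigma)$ (Theorem 2).

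If the solution set is bounded and a nondegeneracy condition holds, the gradients are bounded for $\mu=0$ as well. For linear recourse with right-hand side parameters, the worst ratio between the limiting slope of $v^\varepsilon$ and the Lipschitz modulus of $v$ is then exactly $\Gamma(m)$. This exceeds one for every $m\ge3$. For quadratic data with a bounded solution set, Theorem 3 gives a bound free of $\sigma$.

We also give a remedy. Exponentiating the penalty selects another point on the same regularized central path, so feasibility, smoothness and the $O(\varepsilon)$ error are kept. When the exponent tends to infinity, all gradient limits become Lagrangian gradients at primal-dual solutions (Theorem 4). They are Clarke subgradients if the data are jointly convex, or if either solution is unique. Some such restriction is unavoidable (Proposition 3).

Regarding related work, the estimate of the Clarke subdifferential by Lagrangian gradients is due to Gauvin and Dubeau [GD82]. Bolte, Pauwels and Traoré [BPT26] show that, for qualified definable problems with locally bounded solution sets, these gradients form a conservative field and need not be subgradients. Gradient limits of general definable families are studied in [Sch24].

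Gradient consistency is known for smoothings that keep the penalty in the value; see [BSS21, Lemma 3] for convex value functions and [AT24] for fixed feasible sets. Those smoothings are not defined as costs of feasible decisions. Smoothed solution mappings are applied to games in [BSS21b], and are analyzed in [XDLW24] under linear independence and a strong second-order condition, neither of which we assume. The note [Note] concerns an anomalous behavior of the smoothing of [BSS21]. Its full text was not available to us, so we claim no priority for the qualitative fact that $v^\varepsilon$ can misbehave. To our knowledge, the sharp constants and Theorem 4 are new.

Several tools come from interior point theory. Extrapolation along the central path goes back to [FM68]. Our identity (11) extends the orthogonality of the scaled primal and dual predictor directions in linear programming [MTY93]. Factoring a quadratic constraint along a line is a standard device for proving self-concordance. Multiplicative barriers appear, for another purpose, in [II86].

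Section 2 fixes the setting, and Section 3 expresses $\nabla v^\varepsilon$ through the velocity of the central path. Section 4 estimates that velocity. The sharp bounds are in Section 5 and the exponentiated penalty is in Section 6. Section 7 returns to (1).

## 2 The setting and main ingredients

For $x\in\mathbb R^{n_x}$ and $m\ge1$, consider

$$\min_{y\in\mathbb R^{n_y}}f(x,y)\quad\text{s.t.}\quad A(x)y=b(x),\qquad g_i(x,y)\le0,\quad i=1,\dots,m,\tag{3}$$

with value $v(x)$ and solution set $S(x)$. The equality constraints may be absent.

### 2.1 Blanket assumptions and the penalty scheme

As in [BSS21], all data are $C^2$ in $(x,y)$, and the following hold for every $x$:

1. The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex.
2. The matrix $A(x)$ has full row rank.
3. Some feasible point satisfies all the inequalities strictly.
4. The set $S(x)$ is nonempty.

Fix $\mu\ge0$. Let $\phi(x,y):=-\sum_i\ln(-g_i(x,y))+\frac\mu2\|y\|^2$, with value $+\infty$ unless all $g_i(x,y)<0$. Define

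$$y^\varepsilon(x):=\arg\min_y\{f(x,y)+\varepsilon\phi(x,y):A(x)y=b(x)\},\qquad v^\varepsilon(x):=f(x,y^\varepsilon(x)).\tag{4}$$

Throughout, we work near a point $\bar x$ where one of the following conditions holds.

**(T)** $\mu>0$ and $R:=\limsup_{x\to\bar x}\operatorname{dist}(0,S(x))<\infty$.

**(B)** $\mu=0$, the set $S(\bar x)$ is bounded, and the matrix
$$Q:=\nabla^2_{yy}f+\sum_i\big(\nabla^2_{yy}g_i+\nabla_yg_i\nabla_yg_i^\top\big)$$
is positive definite on $\ker A(\bar x)$ at each point of $\{\bar x\}\times S(\bar x)$.

Condition (T) is the hypothesis of [BSS21, Theorem 2]. The requirement on $Q$ is automatic if $y\ge0$ is among the constraints.

We speak of the *quadratic case* when $S(\bar x)$ is bounded and $f(\bar x,\cdot)$, $g_i(\bar x,\cdot)$ are polynomials of degree at most two. The requirement on $Q$ is automatic there too. Indeed, suppose $d\in\ker A(\bar x)$ and $d^\top Qd=0$ at a solution $y$. On the line $y+\mathbb Rd$, every $g_i$ is constant and $f$ is affine. The line therefore consists of solutions, and $d=0$.

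### 2.2 Quantities entering the bounds

For $u=(\eta,\lambda)$, the Lagrangian is

$$L(x,y,u):=f(x,y)+\eta^\top g(x,y)+\lambda^\top(b(x)-A(x)y).$$

The multiplier set $\Lambda$ of (3) at $\bar x$ is nonempty, convex and compact, and it is the same for all solutions. Put

$$K:=\{\nabla_xL(\bar x,y,u):y\in S(\bar x),\ u\in\Lambda\}.$$

For $y\in S(\bar x)$, the space $N(y)$ of *flat directions* consists of those $d\in\ker A(\bar x)$ for which, at $(\bar x,y)$,

$$\nabla^2_{yy}f\,d=0,\qquad\nabla_yg_i^\top d=0\ \text{ and }\ \nabla^2_{yy}g_i\,d=0\ \text{ for every active }i.$$

Let $r:=\limsup_{x\to\bar x,\,\varepsilon\searrow0}\|y^\varepsilon(x)\|$, which is estimated in Proposition 1. With $S_r:=\{y\in S(\bar x):\|y\|\le r\}$, define

$$\begin{gathered}\vartheta:=m+\mu r^2,\qquad\ell:=\max_{y\in S_r,\,u\in\Lambda}\|\nabla_xL(\bar x,y,u)\|,\\ \sigma:=\sup\{\|\nabla^2_{xy}L(\bar x,y,u)d\|:y\in S_r,\ u\in\Lambda,\ d\in N(y),\ \|d\|\le1\}.\end{gathered}\tag{5}$$

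All our upper bounds remain true if $r$ is replaced by a larger number.

Clearly $\sigma=0$ if $x$ enters only through right-hand sides, or if $\nabla^2_{yy}f$ is positive definite. We call the data *jointly convex* if $f$ and the $g_i$ are convex in $(x,y)$, $A$ is constant and $b$ is affine. Then $\sigma=0$ as well: the Hessian of $L(\cdot,\cdot,u)$ is positive semidefinite and its quadratic form vanishes at $(0,d)$, so $(0,d)$ lies in its kernel.

### 2.3 Gradient consistency

A *gradient limit* of a smoothing is a limit of its gradients along a sequence $x_j\to\bar x$, $\varepsilon_j\searrow0$. Following [Che12], a smoothing with locally bounded gradients is *gradient consistent* at $\bar x$ if all its gradient limits belong to the Clarke subdifferential $\partial_Cv(\bar x)$. For locally Lipschitz $v$, this set is convex and contains all regular (Fréchet) subgradients and supergradients.

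## 3 The regularized central path and its differentiability

### 3.1 Estimates along the path

The optimality conditions of (4) are

$$\nabla_yL(x,y,u)+\varepsilon\mu y=0,\qquad A(x)y=b(x),\qquad\eta_ig_i(x,y)=-\varepsilon,\quad\eta_i>0.\tag{6}$$

At a solution of (6), the Hessian of the objective in (4) is

$$M=H+\varepsilon\sum_i\frac{\nabla_yg_i\nabla_yg_i^\top}{g_i^2}+\varepsilon\mu I,\qquad H:=\nabla^2_{yy}L(x,y,u).$$

Under (T), the next statement is essentially in [BSS21]. We give a proof that covers both cases.

**Proposition 1 (Basic Properties of the Path)** *There are an open neighborhood $U$ of $\bar x$ and constants $\varepsilon_0,c_0,C_0>0$ such that, on $U\times(0,\varepsilon_0)$:*

(i) *System (6) has a unique solution $(y,u)$. It is a bounded $C^1$ function of $(x,\varepsilon)$, and its cluster points as $(x,\varepsilon)\to(\bar x,0)$ lie in $S(\bar x)\times\Lambda$.*

(ii) *We have $0\le v^\varepsilon(x)-v(x)\le C_0\varepsilon$, and*
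$$d^\top Md\ge c_0\varepsilon\|d\|^2\qquad\text{for all }d\in\ker A(x).\tag{7}$$

*Moreover, $r\le\frac12(R+\sqrt{R^2+4m/\mu})$ under (T). Boundedness of $S(\bar x)$ implies $R<\infty$.*

*Proof* Let $(y,u)$ solve (6), and let $y'$ be feasible for (3). The gradient inequality for $L(x,\cdot,u)$ at $y$ gives

$$f(x,y)-\eta^\top g(x,y')+\varepsilon\mu\,y^\top(y-y')\le f(x,y')+m\varepsilon.\tag{8}$$

Project a Slater point for $\bar x$ onto $\{y:A(x)y=b(x)\}$. This gives a continuous map $\mathring y(x)$ with $g_i(x,\mathring y(x))\le-c_1<0$ near $\bar x$. Since $y^\top(y-y')\ge-\|y'\|^2/4$, we get

$$f(x,y)+c_1\sum_i\eta_i\le f(x,\mathring y(x))+\varepsilon\big(m+\tfrac\mu4\|\mathring y(x)\|^2\big).\tag{9}$$

Hence a bound on $y$ gives a bound on $\eta$, and then on $\lambda$ by (6) and the rank assumption. Passing to the limit in (6) shows that cluster points lie in $S(\bar x)\times\Lambda$. Taking for $y'$ the minimal-norm element of $S(x)$ in (8) gives
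$$0\le f(x,y)-v(x)\le\varepsilon(m+\mu\|y'\|^2/4),\qquad\mu\,y^\top(y-y')\le m.$$

Under (T), problem (4) is solvable by strong convexity, and (7) is clear. The last inequality bounds $y$ and yields the estimate of $r$.

Next let $S(\bar x)$ be bounded, and let $C>f(\bar x,\mathring y(\bar x))$. We claim that the feasible points with $f(x,y)\le C$ are bounded uniformly for $x$ near $\bar x$. Otherwise there are such points $y_j$ with $x_j\to\bar x$ and $\|y_j\|\to\infty$. Along a subsequence, the segments from $\mathring y(x_j)$ to $y_j$ converge to a ray that is feasible at $\bar x$ and on which $f(\bar x,\cdot)\le C$. This is impossible, because a closed convex function with one nonempty bounded level set has all its level sets bounded. The claim follows, and in particular $R<\infty$.

Under (B), the claim and (9) bound all solutions of (6) with Tikhonov weight in $[0,1]$ and $\varepsilon\le1$. Letting a positive weight tend to zero produces a solution for $\mu=0$. The solutions cluster in $S(\bar x)$. So, after shrinking $U$ and $\varepsilon_0$, the matrix $Q(x,y)$ is uniformly positive definite on $\ker A(x)$ at all of them. As the $|g_i|$ are bounded, $M$ dominates a fixed positive multiple of $\varepsilon Q$. This proves (7).

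In both cases, (7) and the rank assumption give uniqueness. They also make the Jacobian of the optimality system in $(y,\lambda)$ nonsingular, so the implicit function theorem applies. □

### 3.2 A formula for the smoothed gradient

From now on, $(y,u)$ is the solution of (6), and a dot denotes the operator $\varepsilon\,\partial/\partial\varepsilon$ at fixed $x$. Put

$$\Phi(x,\varepsilon):=\phi(x,y),\qquad E:=\nabla^2_{xy}L\,\dot y+\nabla^2_{xu}L\,\dot u .$$

**Lemma 1 (Extrapolation Formula)** *On $U\times(0,\varepsilon_0)$,*

$$\nabla v^\varepsilon(x)=\nabla_xL(x,y,u)-E,\qquad\varepsilon\nabla_x\Phi=E,\qquad\partial_\varepsilon v^\varepsilon(x)=-\dot\Phi.\tag{10}$$

*Proof* Let $w:=v^\varepsilon(x)+\varepsilon\Phi$ be the optimal value in (4). The chain rule and (6) give $\nabla_xw=\nabla_xL(x,y,u)$ and $\partial_\varepsilon w=\Phi$. Both are $C^1$, so $w$ is $C^2$. Equality of its mixed partial derivatives is the second relation. The other two follow from $v^\varepsilon=w-\varepsilon\Phi$. □

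## 4 Technical bounds

Define the relative velocities $p_i:=\dot\eta_i/\eta_i$ and $q_i:=\nabla_yg_i^\top\dot y/g_i$. Differentiating $\eta_ig_i=-\varepsilon$ gives $p_i+q_i=1$. Let $\delta:=(\dot y^\top M\dot y/\varepsilon)^{1/2}$.

**Lemma 2 (Velocity Identity)** *On $U\times(0,\varepsilon_0)$,*

$$\sum_i(2p_i-1)^2+\mu\|2\dot y+y\|^2+\frac4\varepsilon\,\dot y^\top H\dot y=m+\mu\|y\|^2,\tag{11}$$

$$\delta^2=\sum_iq_i^2+\mu\|\dot y\|^2+\frac1\varepsilon\,\dot y^\top H\dot y=-\dot\Phi.\tag{12}$$

*The quantities $p,\delta,\dot y,\dot u$ stay bounded as $(x,\varepsilon)\to(\bar x,0)$.*

*Proof* Differentiating (6) gives

$$H\dot y+\sum_ip_i\eta_i\nabla_yg_i-A^\top\dot\lambda+\varepsilon\mu(y+\dot y)=0,\qquad A\dot y=0.\tag{13}$$

Multiply the first equation by $\dot y^\top/\varepsilon$ to obtain

$$\frac1\varepsilon\,\dot y^\top H\dot y-\sum_ip_iq_i+\mu\,\dot y^\top(y+\dot y)=0.$$

Completing the squares gives (11). Substituting $p_i=1-q_i$ and $\dot\Phi=-\sum_iq_i+\mu y^\top\dot y$ gives (12).

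All terms on the left of (11) are nonnegative, so $p$ and $\delta$ are bounded. By (7), $c_0\|\dot y\|^2\le\delta^2$. Finally $\dot\eta_i=p_i\eta_i$, and (13) bounds $\dot\lambda$. □

Consequently, every sequence $(x_j,\varepsilon_j)\to(\bar x,0)$ has a subsequence along which

$$(y,u,\dot y,\dot u,p,q,\delta)\to(\bar y,\bar u,d,\omega,\bar p,\bar q,\bar\delta),\qquad(\bar y,\bar u)\in S_r\times\Lambda.$$

We call such a limit a *limit configuration*, and associate with it the vectors

$$\xi(\theta):=\nabla_xL(\bar x,\bar y,\bar u-\theta\omega)-\theta\,\nabla^2_{xy}L(\bar x,\bar y,\bar u)\,d,\qquad\theta\in[0,1].\tag{14}$$

Since $L$ is affine in $u$, the vector $\xi(\theta)$ is the limit of $\nabla_xL-\theta E$. In particular, the gradient limits of $v^\varepsilon$ are the vectors $\xi(1)$.

**Lemma 3 (Limiting Velocities)** *In a limit configuration, $d\in N(\bar y)$. If $\omega\ne0$, then $J:=\{i:\bar\eta_i>0\}$ is nonempty, the numbers*
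$$\alpha:=\max_{i\in J}\bar p_i,\qquad\beta:=-\min_{i\in J}\bar p_i$$
*are positive, and $\bar u-t\omega\in\Lambda$ for $-1/\beta\le t\le1/\alpha$. Setting $\alpha=\beta=0$ when $\omega=0$, we always have*

$$\sum_{i\in J}(2\bar p_i-1)^2\ge2(\alpha+\beta)^2.\tag{15}$$

*Proof* By (11), $\dot y^\top\nabla^2_{yy}f\,\dot y=O(\varepsilon)$ and $\dot y^\top\nabla^2_{yy}g_i\,\dot y=O(|g_i|)$. Also $\nabla_yg_i^\top\dot y=q_ig_i$ and $A\dot y=0$. The Hessians are positive semidefinite, so in the limit $d\in N(\bar y)$.

It follows that $H\dot y\to0$. The limit of (13) then says that $\nabla_yL(\bar x,\bar y,\bar u-t\omega)=0$ for all real $t$. The inequality multipliers in $\bar u-t\omega$ are $\bar\eta_i(1-t\bar p_i)$. Hence $\bar u-t\omega\in\Lambda$ exactly when $t\bar p_i\le1$ for all $i\in J$.

If $\omega\neq0$, compactness of $\Lambda$ forces $(\bar p_i)_{i\in J}$ to have entries of both signs. The two extreme entries contribute $(2\alpha-1)^2+(2\beta+1)^2\ge2(\alpha+\beta)^2$ to the sum in (15). □

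In the quadratic case the primal velocity can be treated in the same way.

**Lemma 4 (Representation in the Quadratic Case)** *In the quadratic case, each limit configuration admits finitely valued random variables $Z\in\mathbb R$ and $G\in K$ such that*

$$\xi(\theta)=\mathbb E[(1+\theta Z)G],\qquad\mathbb EZ=0,\qquad\mathbb EZ^2\le\vartheta/8,\qquad Z\ge-(1+\bar\delta^2).$$

*Proof* *Step 1: a segment of solutions.* Since $d\in N(\bar y)$, the active constraints are constant on $\bar y+\mathbb Rd$. So is $f(\bar x,\cdot)$, because stationarity gives $\nabla_yf^\top d=0$.

Let $\mathcal I$ be the set of inactive indices, which is disjoint from $J$. For $i\in\mathcal I$, put $h_i:=d^\top\nabla^2_{yy}g_i\,d/|g_i|\ge0$, evaluated at $(\bar x,\bar y)$. Then

$$\frac{g_i(\bar x,\bar y-sd)}{g_i(\bar x,\bar y)}=1-s\bar q_i-\frac{s^2h_i}2=(1-s\alpha_i)(1+s\beta_i),$$

where $\alpha_i,\beta_i\ge0$, $\alpha_i-\beta_i=\bar q_i$ and $2\alpha_i\beta_i=h_i$.

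If $d\ne0$, boundedness of $S(\bar x)$ implies that $\mathcal I\neq\emptyset$ and that $\alpha':=\max\alpha_i$ and $\beta':=\max\beta_i$ are positive. Moreover, $\bar y-sd\in S(\bar x)$ for $-1/\beta'\le s\le1/\alpha'$. If $d=0$, set $\alpha'=\beta'=0$.

*Step 2: two inequalities.* The lower limit of $\dot y^\top H\dot y/\varepsilon$ is at least $\sum_{\mathcal I}h_i$. For $a,c\ge0$, define
$$\psi(a,c):=(2a-2c-1)^2+8ac=(2a-1)^2+4c(c+1).$$
For $i\in\mathcal I$ we have $(2\bar p_i-1)^2+4h_i=\psi(\alpha_i,\beta_i)$. When $d\ne0$, the two expressions for $\psi$ give $\sum_{\mathcal I}\psi(\alpha_i,\beta_i)\ge\psi(\alpha',\beta')\ge8\alpha'\beta'$. Thus (11) and (15) yield, in all cases,
$$8(\alpha\beta+\alpha'\beta')\le\vartheta.$$

Next, $\bar q_i^2+h_i=\alpha_i^2+\beta_i^2$ on $\mathcal I$. By (12), $\bar\delta^2\ge\alpha'^2$, and if $\omega\ne0$ then $\bar\delta^2\ge\alpha'^2+(\alpha-1)^2+1$. Applying $t\le t^2+\frac14$ to $\alpha'$ and $\alpha-1$, we get in both cases
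$$\alpha+\alpha'\le1+\bar\delta^2.$$

*Step 3: $\nabla_xL(\bar x,\cdot,u)$ is affine on $S(\bar x)$ for $u\in\Lambda$.* Take $y^1,y^2\in S(\bar x)$ and $s\in[0,1]$. The function
$$x\mapsto sL(x,y^1,u)+(1-s)L(x,y^2,u)-L(x,sy^1+(1-s)y^2,u)$$
is nonnegative and vanishes at $\bar x$. Its gradient at $\bar x$ is therefore zero.

*Step 4: the random variables.* Let $T$ take the values $1/\alpha$ and $-1/\beta$ with probabilities $\alpha/(\alpha+\beta)$ and $\beta/(\alpha+\beta)$. Then $\mathbb ET=0$ and $\alpha\beta\,\mathbb ET^2=1$. If $\omega=0$, let $T=0$ instead. Define $T'$ in the same way from $\alpha',\beta'$, independently of $T$. Put
$$Z:=\alpha\beta T+\alpha'\beta'T',\qquad G:=\nabla_xL(\bar x,\bar y-T'd,\bar u-T\omega)\in K.$$

By Step 3, $G=G_0+TG_1+T'G_2+TT'G_3$ with constant vectors, where $G_0=\xi(0)$, $G_1=-\nabla^2_{xu}L\,\omega$ and $G_2=-\nabla^2_{xy}L\,d$. Hence
$$\mathbb E[(1+\theta Z)G]=G_0+\theta(G_1+G_2)=\xi(\theta).$$
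Finally, $\mathbb EZ^2=\alpha\beta+\alpha'\beta'$ and $Z\ge-(\alpha+\alpha')$, so Step 2 completes the proof. □

## 5 Sharp bounds for the smoothing gradients

Write $\mathcal L:=\limsup_{x\to\bar x,\,\varepsilon\searrow0}\|\nabla v^\varepsilon(x)\|$. In this notation, [BSS21, Theorem 2] says that $\mathcal L<\infty$ under (T).

**Theorem 1 (Explicit Bound for the Smoothed Gradients)**

(i) *Under (T),*
$$\mathcal L\le\max_{0\le\tau\le\vartheta}\left\{\Gamma(\tau)\,\ell+\frac\sigma2\Big(r+\sqrt{(\vartheta-\tau)/\mu}\Big)\right\}.\tag{16}$$

(ii) *Under (B), $\mathcal L<\infty$. If $y\ge0$ is among the constraints, then $\mathcal L\le\Gamma(m)\ell+\frac12(1+\sqrt m)\,r\sigma$.*

(iii) *Under (T) or (B), if $\sigma=0$ then $\mathcal L\le\Gamma(\vartheta)\ell$. If in addition $\vartheta\le2$, all gradient limits of $v^\varepsilon$ lie in $K$.*

*Proof* Lemmas 1 and 2 give $\mathcal L<\infty$. Take a limit configuration and set $\tau:=\sum_i(2\bar p_i-1)^2$. By (11),
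$$\tau+\mu\|2d+\bar y\|^2\le\vartheta.$$

We claim that $\|\nabla_xL(\bar x,\bar y,\bar u-\omega)\|\le\Gamma(\tau)\ell$. If $\alpha\le1$, then $\bar u-\omega\in\Lambda$ by Lemma 3, and the claim is clear.

If $\alpha>1$, put $n:=\alpha+\beta>1$. By (15), $\tau\ge2n^2>2$. We have
$$\bar u-\omega=(1+\kappa)\Big(\bar u-\frac\omega\alpha\Big)-\kappa\Big(\bar u+\frac\omega\beta\Big),\qquad\kappa:=\frac{\beta(\alpha-1)}n\le\frac{(n-1)^2}{4n}.$$
Both points in parentheses belong to $\Lambda$, and $\nabla_xL$ is affine in $u$. The claim follows from
$$1+2\kappa\le\tfrac12(n+1/n)=\Gamma(2n^2)\le\Gamma(\tau).$$

Since $d\in N(\bar y)$, formula (14) now gives
$$\|\xi(1)\|\le\Gamma(\tau)\ell+\sigma\|d\|.$$

For (i), use $2\|d\|\le\|\bar y\|+\|2d+\bar y\|\le r+\sqrt{(\vartheta-\tau)/\mu}$.

For (ii), a constraint $g_i=-y_j$ gives $\dot y_j=q_iy_j$, and $|2q_i-1|\le\sqrt m$ by (11). Hence $\|d\|\le\frac12(1+\sqrt m)r$.

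The bound in (iii) is immediate. If $\vartheta\le2$, the case $\alpha>1$ cannot occur, so $\xi(1)\in K$. □

Since $v^\varepsilon\to v$ on $U$, the function $v$ is Lipschitz near $\bar x$. We next show that (16) cannot be improved.

**Theorem 2 (Attainment of the Bound)**

(i) *Let $m\ge2$, $\mu>0$ and $r,\ell,\sigma\ge0$ be arbitrary. Some problem with polynomial data satisfies the blanket assumptions and (T) at $\bar x=0$, has exactly these five numbers, and gives equality in (16).*

(ii) *Let $m\ge3$, $\mu\ge0$ and $\rho=\sqrt{m/2}$. The linear program*
$$\min\Big\{y_1+y_2+\rho\sum_{i=3}^my_i\ :\ y_1-y_2+\sum_{i=3}^my_i=x,\quad y\ge0\Big\}\tag{17}$$
*has value $|x|$, and $(v^\varepsilon)'(x_\varepsilon)\to\Gamma(m)>1$ for some $x_\varepsilon\to0$.*

*Proof* Let $\tau$ attain the maximum in (16). If $\tau\le2$ or $\ell=0$, we may take $\tau=0$. This leaves two cases.

*Case 1: $\tau=0$.* Put $D:=\frac12(r+\sqrt{\vartheta/\mu})$, so that $\mu D^2-\mu rD=m/4$. For $x\in\mathbb R^2$ and $y\in\mathbb R$, take
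$$f=(y-r)^4+\ell x_1+(\sigma x_1+x_2^3)(y-r),\qquad g_i=\frac{y-r}{2D}-1\quad(i=1,\dots,m).$$
The objective is coercive, locally uniformly in $x$, and the assumptions hold. We have $S(0)=\{r\}$, $\Lambda=\{0\}$ and $N(r)=\mathbb R$. Hence the numbers in (5) are the prescribed ones.

Choose $x_1=0$ and $x_2^3=-\varepsilon(m/(2D)+\mu r)$. Then $y^\varepsilon(x)=r$, and (13) gives
$$\dot y=-\frac{m/(2D)+\mu r}{m/(4D^2)+\mu}=-D.$$
By (10), $\partial v^\varepsilon/\partial x_1=\ell+\sigma D$, which is the required value.

*Case 2: $\tau>2$ and $\ell>0$.* Multiplying $f$ by a positive constant only rescales $\varepsilon$ along the path, and it multiplies $\ell$, $\sigma$ and $\mathcal L$ by that constant. So assume $\ell=1$. Put
$$\rho:=\sqrt{\tau/2},\qquad s:=\sqrt{(\vartheta-\tau)/\mu},\qquad\Delta_*:=\tfrac12(\rho-1/\rho),\qquad\gamma:=\frac{\mu(s-r)}{2\Delta_*}.$$
Let $(c_1,\dots,c_m):=(1,1,\rho,\dots,\rho)$ and $(e_1,\dots,e_m):=(1,-1,1,\dots,1)$. For $x\in\mathbb R^3$, consider
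$$\begin{aligned}\min\quad&(y_0-r)^4+(\sigma x_1+x_3^3)(y_0-r)+\sum_{i=1}^mc_iy_i\\ \text{s.t.}\quad&x_2^3(y_0-r)+\sum_{i=1}^me_iy_i=x_1,\qquad y_1,\dots,y_m\ge0.\end{aligned}$$

Slater points exist because $e_1=-e_2$. The objective is coercive on the feasible set, locally uniformly in $x$, so (T) holds. At $x=0$ the only solution is $(r,0,\dots,0)$, and the flat directions form the $y_0$-axis. The multipliers are $\eta_i=c_i-\lambda e_i$ with $|\lambda|\le1$, and $\nabla_xL=(\lambda,0,0)$. Again the numbers in (5) are the prescribed ones.

Put $\bar\eta_i:=c_i-e_i/\rho>0$. Given $\varepsilon$, take $\lambda=1/\rho$ and $y_0=r$, and let $y_i>0$ solve $y_i(\bar\eta_i+\varepsilon\mu y_i)=\varepsilon$. With $\eta_i=\varepsilon/y_i$, this point solves (6) at the parameter given by
$$x_1=\sum_{i=1}^me_iy_i,\qquad x_2^3=\varepsilon\gamma,\qquad x_3^3=\varepsilon\gamma/\rho-\varepsilon\mu r-\sigma x_1.$$
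As $\varepsilon\searrow0$, we have $x\to0$ and $y_i/\varepsilon\to1/\bar\eta_i$ for $i\geq1$.

Take a limit configuration along these points, and write $\Delta:=-\lim\dot\lambda$. In (13), divide the $y_0$-equation and the equation $A\dot y=0$ by $\varepsilon$. In the limit,
$$d_0=-r-\frac{\gamma\Delta}\mu,\qquad\bar p_i=\frac{\Delta e_i}{\bar\eta_i},\qquad\gamma d_0+\sum_i\frac{e_i(1-\bar p_i)}{\bar\eta_i}=0.$$
After substitution, the last equation is affine in $\Delta$ with negative slope, so it has exactly one root. For $\Delta=\Delta_*$, the first two relations give
$$d_0=-\frac{r+s}2,\qquad\bar p=\Big(\frac{1+\rho}2,\frac{1-\rho}2,\frac12,\dots,\frac12\Big).$$
The left side of the last equation, multiplied by $4\Delta_*$, then equals
$$\mu(r^2-s^2)+4\sum_i\bar p_i(1-\bar p_i)=\mu r^2-\mu s^2+m-\tau=0.$$
Thus $\Delta=\Delta_*$. By (10),
$$\frac{\partial v^\varepsilon}{\partial x_1}\to\frac1\rho+\Delta_*-\sigma d_0=\Gamma(\tau)+\frac\sigma2(r+s).$$
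This proves (i).

For (ii), delete $y_0,x_2,x_3$ from the last problem and take $\tau=m$. The equation for $d_0$ and the term $\gamma d_0$ disappear. The remaining computation is unchanged, and it is valid for $\mu=0$ too. □

**Remark 1** The condition on $Q$ in (B) cannot be dropped. Take $f=y^4+x_1y$, $g=-1-x_2y$ and $\mu=0$, so that $S(0)=\{0\}$. At $x=(\varepsilon x_2,x_2)$ with $x_2\ne0$, we have $y^\varepsilon(x)=0$ and $\partial v^\varepsilon/\partial x_1=-1/x_2$.

For quadratic data the term containing $\sigma$ is unnecessary, however the parameter enters.

**Theorem 3 (Quadratic Data)** *In the quadratic case, for any $\mu\ge0$, the gradients of $v^\varepsilon$ stay bounded as $(x,\varepsilon)\to(\bar x,0)$. Every gradient limit $\xi$ satisfies*
$$\|\xi-z\|\le\sqrt{1+\vartheta/8}\ \max_{\zeta\in K}\|\zeta-z\|\qquad\text{for all }z\in\mathbb R^{n_x}.$$
*In particular, if $K$ is a single point, then $\nabla v^\varepsilon(x)$ converges to it.*

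*Proof* By Section 2.1 and Proposition 1, either (T) or (B) holds. Lemma 4 gives $\xi-z=\mathbb E[(1+Z)(G-z)]$, and $\mathbb E|1+Z|\le(1+\mathbb EZ^2)^{1/2}$. □

By Theorem 2(ii), the growth $\sqrt{\vartheta/8}$ is optimal. The convergence statement fails for quartic data, as Case 1 in the proof of Theorem 2 shows.

## 6 Removing the excess slope by an exponentiated penalty

For $k>0$, replace (4) by the convex problem

$$\min_y\ f(x,y)+\frac\varepsilon k\big(\varepsilon^me^{\phi(x,y)}\big)^k\quad\text{s.t.}\quad A(x)y=b(x).\tag{18}$$

Let $V^{\varepsilon,k}(x)$ be the value of $f(x,\cdot)$ at its solution.

**Proposition 2 (Reparameterization of the Path)** *Under (T) or (B), there is $C>1$, independent of $k$, such that the following holds for $x\in U$ and $0<\varepsilon<\varepsilon_0/C$. Problem (18) has the unique solution $y^t(x)$, where $t=t(x)\in(0,C\varepsilon)$ is a $C^1$ function. Moreover,*

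$$0\le V^{\varepsilon,k}(x)-v(x)\le C_0C\varepsilon,\qquad\nabla V^{\varepsilon,k}(x)=\nabla_xL-\frac E{1+k\delta^2},\tag{19}$$

*where $\nabla_xL$, $E$ and $\delta$ are evaluated on the path at $(x,t(x))$.*

*Proof* The optimality conditions of (18) at $y$ are those of (4) with penalty parameter $\varepsilon^{1+mk}e^{k\phi(x,y)}$. Hence $y^t(x)$ solves (18) if
$$\chi(x,t):=\ln t-k\Phi(x,t)=(1+mk)\ln\varepsilon.$$

By (12), $t\,\partial_t\chi=1+k\delta^2\ge1$. So $\chi(x,\cdot)$ is increasing and tends to $-\infty$ as $t\searrow0$. Since the path is bounded, for some $C>1$ we have
$$\Phi(x,t)=\sum_i\ln(\eta_i/t)+\tfrac\mu2\|y\|^2\le m\ln(C/t).$$
Thus $\chi(x,C\varepsilon)>(1+mk)\ln\varepsilon$. There is therefore a unique root $t(x)\in(0,C\varepsilon)$, and it is $C^1$.

By strict convexity of the exponential, all solutions of (18) have the same value of $\phi$. They all solve (4) with parameter $t(x)$, so they coincide. The value estimate follows from Proposition 1.

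Finally, implicit differentiation and (10) give $\nabla t=kE/(1+k\delta^2)$, while $\partial_tv^t=\delta^2$ by (10) and (12). Therefore
$$\nabla V^{\varepsilon,k}=\nabla_xL-E+\frac{k\delta^2E}{1+k\delta^2},$$
which is (19). □

**Theorem 4 (Gradient Limits Are Lagrangian Gradients)** *Assume (T) or (B). Let $x_j\to\bar x$, $\varepsilon_j\searrow0$ and $k_j>0$. Then the sequence $\nabla V^{\varepsilon_j,k_j}(x_j)$ is bounded, and its cluster points lie*

(i) *in $K$, if $k_j\to\infty$, however slowly;*

(ii) *in $K$, if $\sigma=0$ and $k_j\ge1/2$;*

(iii) *in $\operatorname{conv}K$, in the quadratic case with $k_j\ge1$.*

*Proof* Boundedness follows from (19) and Lemma 2. The parameters $t_j$ of Proposition 2 tend to zero. Along a subsequence, $(x_j,t_j)$ generates a limit configuration and $(1+k_j\delta_j^2)^{-1}\to\theta\in[0,1]$. Every cluster point thus has the form $\xi(\theta)$.

(i) If $\bar\delta>0$, then $\theta=0$, and $\xi(0)\in K$. If $\bar\delta=0$, then $d=0$ by (7), and all $\bar p_i=1$ by (12). No $\bar p_i$ is negative, so Lemma 3 forces $\omega=0$. Again $\xi(\theta)=\xi(0)\in K$.

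(ii) Here $\xi(\theta)=\nabla_xL(\bar x,\bar y,\bar u-\theta\omega)$, and we may assume $\omega\ne0$. By (12),
$$\bar\delta^2\ge(\alpha-1)^2+(\beta+1)^2\ge(\alpha-1)^2+1\ge2(\alpha-1).$$
Hence $\theta\le(1+\bar\delta^2/2)^{-1}\le1/\alpha$, and $\bar u-\theta\omega\in\Lambda$ by Lemma 3.

(iii) Now $\theta\le(1+\bar\delta^2)^{-1}$. In Lemma 4, the weight $1+\theta Z$ is therefore nonnegative, and it has mean one. □

**Corollary 1 (Gradient Consistency)** *Assume (T) or (B). Suppose that the data are jointly convex, or that $S(\bar x)$ or $\Lambda$ is a singleton. Then $\operatorname{conv}K\subset\partial_Cv(\bar x)$. Hence $V^{\varepsilon,k}$ is gradient consistent at $\bar x$ in each case of Theorem 4.*

*Proof* We use the classical saddle-point argument; compare [BS00, Section 4.3]. For jointly convex data and $(y,u)\in S(\bar x)\times\Lambda$, convexity and $\nabla_yL(\bar x,y,u)=0$ give
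$$v(x)\ge\inf_{y'}L(x,y',u)\ge v(\bar x)+\nabla_xL(\bar x,y,u)^\top(x-\bar x).$$

For the other cases, let $(y_x,u_x)$ be a cluster point of the path as $\varepsilon\searrow0$ at a fixed $x\in U$. These primal-dual solutions are bounded, and they cluster in $S(\bar x)\times\Lambda$ as $x\to\bar x$. For $(y,u)\in S(\bar x)\times\Lambda$, the saddle-point inequalities give
$$L(x,y_x,u)-L(\bar x,y_x,u)\le v(x)-v(\bar x)\le L(x,y,u_x)-L(\bar x,y,u_x).$$
If $S(\bar x)=\{y\}$, then $y_x\to y$, and the left inequality makes $\nabla_xL(\bar x,y,u)$ a regular subgradient. If $\Lambda=\{u\}$, the right inequality makes it a regular supergradient. □

**Remark 2** The constant $1/2$ in Theorem 4(ii) is the smallest one that works for all $m$. Let $\mu=0$, $\beta>0$ and $m$ be large. Let $\nu$ be the smaller root of $(m-2)\nu(1-\nu)=2+\beta+\beta^2$. The vector $a:=(2,-\beta,1-\nu,\dots,1-\nu)$ satisfies $\sum a_i=\sum a_i^2$.

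The problem $\min\{\sum y_i:a^\top y=x,\ y\ge0\}$ has $K=\partial_Cv(0)=[-1/\beta,1/2]$. At $x=\varepsilon\sum a_i$ we find $t=y_i=\varepsilon$, $\lambda=0$, $\dot\lambda=-1$ and $p=a$. By (19),
$$(V^{\varepsilon,k})'(x)=\frac1{1+k\delta^2},\qquad\delta^2=1+(1+\beta)^2+(m-2)\nu^2.$$
Since $\nu=O(1/m)$, for any $k<1/2$ this slope exceeds $1/2$ when $\beta$ is small and $m$ is large.

Corollary 1 does not cover all problems. The reason applies to every smoothing that is a differentiable function of the problem data at $x$, including $v^\varepsilon$ and $V^{\varepsilon,k}$. For $P\in\mathbb R^{2\times2}$, let
$$\operatorname{val}(P):=\min\{y_0:P_{i1}y_1+P_{i2}y_2\le y_0\ (i=1,2),\ \ y_1+y_2=1,\ \ y_1,y_2\ge0\}.$$
The problems defining $\operatorname{val}(xP)$, $x\in\mathbb R$, satisfy the blanket assumptions and belong to the quadratic case.

**Proposition 3 (An Obstruction to Unrestricted Consistency)** *Let $\mathcal V^\varepsilon$ be any family of functions of $P$ that are differentiable at $0$. There is a matrix $P$ such that $x\mapsto\operatorname{val}(xP)$ is linear, but the derivative of $x\mapsto\mathcal V^\varepsilon(xP)$ at $0$ does not converge to its slope.*

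*Proof* If $P$ has a single nonzero entry, it has a zero row and a zero column, so $\operatorname{val}(xP)=0$. Convergence for the four matrix units would therefore force $\nabla\mathcal V^\varepsilon(0)\to0$. But $\operatorname{val}(xP)=x$ when all entries of $P$ equal one. □

## 7 Smoothing two-stage stochastic programs

We return to (1), with $X$ closed and convex, and $c$ convex and $C^1$. The normal cone to $X$ is denoted by $\mathcal N_X$.

**Corollary 2 (Stationary Points of the Smoothed Programs)**

(i) *Suppose each second-stage problem has jointly convex data and satisfies the blanket assumptions, together with (T) or (B) at $\bar x$. Let $\varepsilon_j\searrow0$ and $F_j:=c+\sum_s\pi_sV_s^{\varepsilon_j,1/2}$. If $x_j\in X$, $x_j\to\bar x$ and $\operatorname{dist}(-\nabla F_j(x_j),\mathcal N_X(x_j))\to0$, then $\bar x$ solves (1).*

(ii) *With $v_s^\varepsilon$ in place of $V_s^{\varepsilon,1/2}$, this conclusion fails for every $m\ge3$ and $\mu\ge0$. It fails even for one scenario with complete linear recourse and exact local minimizers $x_j$.*

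*Proof* (i) Here $\sigma=0$. Pass to a subsequence and apply Theorem 4(ii) and Corollary 1 to each scenario. This gives
$$0\in\nabla c(\bar x)+\sum_s\pi_s\partial v_s(\bar x)+\mathcal N_X(\bar x),$$
which implies optimality because (1) is convex.

(ii) Take the recourse problem (17), $X=[-1,1]$ and $c(x)=-\gamma x$ with $1<\gamma<\Gamma(m)$. The function $F(x)=|x|-\gamma x$ is strictly decreasing, so the only solution is $x=1$.

Let $F^\varepsilon:=c+v^\varepsilon$. By Theorem 2(ii), $(F^\varepsilon)'(x_\varepsilon)>0$ for small $\varepsilon$. A minimizer $z_\varepsilon$ of $F^\varepsilon$ on $[-1,x_\varepsilon]$ thus differs from $x_\varepsilon$, and it is a local minimizer on $X$. Since
$$F(z_\varepsilon)\le F^\varepsilon(z_\varepsilon)\le F^\varepsilon(x_\varepsilon)\to0,$$
we conclude that $z_\varepsilon\to0$. □

In this example $v^\varepsilon$ is not convex for small $\varepsilon$, since otherwise the $z_\varepsilon$ would be global minimizers. The convexity proved in [BSS21, Lemma 3(iii)] for the penalized value therefore does not pass to $v^\varepsilon$.

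The exponentiated penalty has a price. For fixed $k$, the effective parameter $t(x)$ has order $\varepsilon^{1+mk}$ when $\phi$ stays bounded along the path, which may worsen the conditioning. We make no claim about numerical performance.
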